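\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Rind}{R_{\mathrm{ind}}}
\newcommand{\Rleak}{R_{\mathrm{leak}}}

\begin{document}

\title{The 2-Private Oblivious Transfer Capacity of the Wiretapped Erasure Channel is Discontinuous}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Honest-but-curious Alice and Bob perform string oblivious transfer (OT) over an erasure broadcast channel with $\ell$-bit inputs, and an eavesdropper Eve may collude with either of them. If Bob and Eve see independent erasures, with probabilities $\epsilon_1,\epsilon_2\in(0,1)$, the capacity is known to be $\ell\epsilon_2\min\{\epsilon_1,1-\epsilon_1\}$. We prove that the capacity is discontinuous there. For every $\ell$, including $\ell=1$, dependence between the erasures causes a loss that does not vanish as the dependence tends to zero. We also show that the capacity is within one bit of $\ell\epsilon_2\epsilon_1(1-\epsilon_1)$ in two settings. In the first, the erasures are independent but Eve learns Bob's erasure pattern at a fixed positive number of positions. In the second, the dependence decays with the block length $n$ as $n^{-\kappa}$, $0<\kappa<1/2$. As a consequence of the converse, no protocol that builds OT from independent OTs and tolerates one leaked choice bit has rate approaching one.
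\end{abstract}

\section{Introduction}

Two parties who can perform oblivious transfer (OT) can securely compute any function of their data \cite{Kilian}. In 1-of-2 string OT, Bob obtains one of Alice's two strings and learns nothing about the other, while Alice does not learn which one he took. A noisy channel makes this possible with information theoretic security \cite{CK}. The best ratio of string length to channel uses is the OT capacity \cite{NW}, which Ahlswede and Csisz\'ar \cite{AC07} determined for the erasure channel.

Mishra, Dey, Prabhakaran and Diggavi \cite{MDPD14,MDPD17} added an eavesdropper Eve. They found the capacity when Bob and Eve see independent erasures, both when Eve acts alone (1-privacy) and when she may collude with either party (2-privacy). Dependent erasures were studied under 1-privacy in \cite{MDPD17} and by Pei, Kang and Liu \cite{PKL}. The bounds in \cite{PKL} show that slight dependence changes the 1-private capacity only slightly. Under 2-privacy, the best upper bound we know of for dependent erasures is the general one in \cite{MDPD14}. It is continuous in the channel and tight at independence.

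The erasures of two physical receivers are never exactly independent, so it matters whether the 2-private formula is approximately right when they are nearly so. We show that it is not. The reason is that dependence of any strength forces Bob to keep his choice hidden even from an Alice who is told whether one given position was erased. This requirement already costs a constant fraction of the rate. For long packets it replaces the factor $\min\{\epsilon_1,1-\epsilon_1\}$ by $\epsilon_1(1-\epsilon_1)$, where $\epsilon_1$ is Bob's erasure probability. At $\epsilon_1=1/2$, half the rate is lost. We give a protocol that attains the new factor when only a few positions leak, or when the dependence decays with the block length.

Leakage that only a corrupted party sees has been studied through unfair and elastic channels \cite{DKS,KMS}, OT combiners \cite{HIKN,PW,IMSW} and OT extractors \cite{IKOS,GIMS}. A constant rate is achievable even when a constant fraction of the resource leaks \cite{HIKN,IKOS}, and negative results such as those in \cite{DKS,IMSW} limit how much leakage can be tolerated. We are not aware of an earlier result showing that a vanishing fraction of leakage must cost a constant fraction of the rate.

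Section~\ref{sec:def} defines the model and states the results, together with their limits. Section~\ref{sec:ach} gives the protocol, and Section~\ref{sec:conv} proves the converses. The appendices contain one deferred proof and the known results that we use.

\section{Problem Definition and Statement of Results}
\label{sec:def}

Logarithms are binary, $h$ is the binary entropy function, and the \emph{distance} between two laws is their total variation distance. We write $X=(X_1,\ldots,X_n)$ and $X_J=(X_i)_{i\in J}$, and likewise for other sequences.

Fix $\ell\geq1$. At the $i$-th channel use, Alice sends a packet $X_i\in\{0,1\}^\ell$. Bob receives $Y_i=X_i$ if $S_i=0$, and an erasure $Y_i=\perp$ if $S_i=1$. Eve's output $Z_i$ is determined in the same way by a bit $T_i$. The pairs $(S_i,T_i)$ are i.i.d.\ and independent of the parties' data and randomness. Let
\begin{align*}
\epsilon_1&=P[S_i=1]\in(0,1), & \rho&=P[T_i=1|S_i=1]-P[T_i=1|S_i=0],\\
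\epsilon_2&=P[T_i=1]\in(0,1], & \epsilon&=P[S_i=1|T_i=1]=\epsilon_1+\rho\,\epsilon_1(1-\epsilon_1)/\epsilon_2 .
\end{align*}
The erasures are independent exactly when $\rho=0$.

Alice holds uniform $m$-bit strings $K_0,K_1$ and discrete private randomness $M$. Bob holds a uniform bit $C$ and discrete private randomness $N$. All of these are independent. In a \emph{protocol}, Alice uses the channel $n$ times. Before, between and after these uses, the two parties exchange finitely many public messages, collectively denoted by $F$. Each message or channel input is a function of what its sender has seen so far. Both parties follow the protocol, and Eve only listens. The views of Alice, Bob and Eve are
\[
U=(K_0,K_1,M,F),\qquad V=(C,N,F,Y),\qquad W=(F,Z).
\]
Note that $X$ is a function of $U$. Bob computes his output $\hat K_C$ from $V$.

\begin{definition}[\cite{MDPD14}]
A rate $R$ is \emph{2-private achievable} if some sequence of protocols with $m/n\to R$ satisfies
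\begin{align}
P[\hat K_C\neq K_C]&\to0,\label{eq:c1}\\
I(K_{\overline C};V,W)&\to0,\label{eq:c2}\\
I(C;U,W)&\to0,\label{eq:c3}\\
I(K_0,K_1,C;W)&\to0,\label{eq:c4}
\end{align}
where $\overline C=C\oplus1$. The supremum of these rates, for fixed $\ell,\epsilon_1,\epsilon_2$, is $C_{2P}(\rho)$.
\end{definition}

Define
\[
\Rind=\ell\epsilon_2\min\{\epsilon_1,1-\epsilon_1\},\qquad \Rleak=\ell\epsilon_2\,\epsilon_1(1-\epsilon_1).
\]
The general upper bound of \cite{MDPD14} evaluates to $C_{2P}(\rho)\leq\ell\epsilon_2\min\{\epsilon,1-\epsilon\}$. The protocol of \cite{MDPD14}, applied with the same index sets to each of the $\ell$ bits of a packet, then gives $C_{2P}(0)=\Rind$. We prove the following.

\begin{theorem}
\label{thm:upper}
For every $\rho\neq0$,
\[
C_{2P}(\rho)\leq\epsilon_2\big[\ell\,\epsilon(1-\epsilon)+h(\epsilon)\big].
\]
If also $0<\epsilon<1$, then $C_{2P}(\rho)<\ell\epsilon_2\min\{\epsilon,1-\epsilon\}$.
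\end{theorem}

\begin{theorem}
\label{thm:disc}
For every $\ell\geq1$ and all $\epsilon_1,\epsilon_2\in(0,1)$,
\[
\limsup_{\rho\to0,\ \rho\neq0}C_{2P}(\rho)<C_{2P}(0).
\]
\end{theorem}

We measure the size of the loss in two settings.
\begin{itemize}
\item \emph{$t$ probes.} Here $\rho=0$ and $t\geq1$ is fixed. Conditions \eqref{eq:c2}--\eqref{eq:c4} must hold with $(W,S_A)$ in place of $W$, uniformly over all sets $A$ of at most $t$ positions.
\item \emph{Decaying dependence.} The protocol of length $n$ runs on the channel with $\rho=\rho_n$, where
\[
\sqrt n\,|\rho_n|\to\infty\qquad\text{and}\qquad\frac{\log(1/|\rho_n|)}{(\log\log n)^2}\to\infty .
\]
An example is $\rho_n=n^{-\kappa}$ with $0<\kappa<1/2$.
\end{itemize}
The scale $n^{-1/2}$ is natural: if $\sqrt n\rho_n\to0$, the law of $(S,T)$ is at vanishing distance from its law under independence.

Call a protocol \emph{pattern-based} if Bob's messages depend on $Y$ only through $S$. The erasure protocol of \cite{AC07} and Protocol~1 of \cite{MDPD17} are of this kind.

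\begin{theorem}
\label{thm:tight}
In each of these two settings, the 2-private capacity $C^*$ satisfies $C^*<\Rind$ and
\[
\Rleak\leq C^*\leq\Rleak+\epsilon_2h(\epsilon_1).
\]
In particular, $C^*/\ell\to\epsilon_2\epsilon_1(1-\epsilon_1)$ as $\ell\to\infty$. If only pattern-based protocols are allowed, the capacity is exactly $\Rleak$ for every $\ell$.
\end{theorem}

The converse also applies when the resource is OT itself. In a \emph{random $\ell$-bit OT}, Alice holds two independent uniform $\ell$-bit strings. Bob holds an independent uniform choice bit and the string it selects.

\begin{corollary}
\label{cor:comb}
Let Alice and Bob share $L$ independent random $\ell$-bit OTs with choice bits $c_1,\ldots,c_L$. Suppose that they use these and noiseless communication to perform OT of $m$-bit strings, with views $U$ and $V$. Suppose that, as $L\to\infty$, \eqref{eq:c1} holds, $I(K_{\overline C};V)=o(L)$ and $\max_jI(C;U,c_j)\to0$. Then
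\[
\limsup\frac mL\leq\min\Big\{\frac\ell2+2,\ \ell-\gamma_\ell\Big\},
\]
where $\gamma_\ell>0$ depends only on $\ell$.
\end{corollary}

Without leakage, $m/L=\ell$ is possible. With one leaked choice bit, the standard method of XOR-sharing $C$ between two OTs (see \cite{DKS}) gives $m/L=\ell/2$, which is thus asymptotically optimal for long strings. Since $m$ bit OTs yield one OT of $m$-bit strings, the corollary also bounds the number of bit OTs that can be extracted.

Two questions remain open here. For fixed $\rho\neq0$ we prove only upper bounds. Also, we do not know whether the term $\epsilon_2h(\cdot)$ is needed for unrestricted protocols. When that term makes the explicit bound too weak, as it does for $\ell=1$, our proof of the strict inequalities gives no numerical gap.

\section{Proof of Achievability}
\label{sec:ach}

In the protocols of \cite{AC07,MDPD14}, Bob announces a set of erased positions and a set of unerased positions, in an order given by $C$. The status of any one announced position therefore reveals $C$. We need two ways of arranging the erasures that look alike on every small set of positions, and yet let Bob compute different keys.

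Bob places the positions in square arrays. Alice computes Reed--Muller parities of the rows, from which she derives the key for $K_0$, and of the columns, from which she derives the key for $K_1$. She publishes the parities common to the two families. If $C=0$, Bob arranges the erasures of each row according to random polynomials of low degree. Multiplication by such polynomials hardly enlarges a Reed--Muller code. As a result, only about $\epsilon_1^2$ bits per cell of the row parities are unknown to him, and the published parities supply nearly all of these. The columns have i.i.d.\ erasures, so about $\epsilon_1-\epsilon_1^2$ bits per cell of the column parities stay hidden. If $C=1$, he exchanges rows and columns. To remove Eve's knowledge of the packets, each cell holds a hash of a block of packets.

The multiplication property of polynomial codes has been used for OT before, for instance in \cite{HIKN,PW,OZ}. Hashing against Eve is used as in \cite{MDPD17}.

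\subsection{Two distributions of erasure patterns}

Fix a small $\eta>0$ and a dyadic number $p=r/2^s$ with $|p-\epsilon_1|\leq\frac\eta2\min\{\epsilon_1,1-\epsilon_1\}$. Fix a set $\mathcal E\subset\F_2^s$ of size $r$. Let $\tau=\lceil\log n\rceil$ and $d=\lceil\log\tau\rceil$. In both settings of Theorem~\ref{thm:tight} we can choose integers $k=k_n$ with
\[
d^2=o(k),\qquad k=o(\log n),\qquad k=o(\log(1/|\rho_n|)),
\]
where the last condition is void if $\rho=0$. Put $q=2^k$. Let $G$ be a $q'\times q$ generator matrix of the Reed--Muller code $\RM(j,k)$ given by Lemma~\ref{lem:rm} in Appendix~\ref{app:known}, with $q'/q\to p-\eta$.

A \emph{frame} is a tuple $(A_u)_{u\in\F_2^s}$ of binary $q\times q$ arrays. It has $Q=2^sq^2$ \emph{cells} $(u,x,y)$, where $x,y\in\F_2^k$. Define linear maps on frames by
\[
\Psi_0=(A_uG^{T})_u,\qquad\Psi_1=(GA_u)_u,\qquad\Pi=(GA_uG^{T})_u .
\]
Note that $\Pi$ is a linear function of $\Psi_0$, and also of $\Psi_1$.

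A \emph{pattern} marks some of the cells. To draw a pattern from $\mu_0$, choose independently for each row $x$ a map $\xi_x:\F_2^k\to\F_2^s$, whose $s$ components are independent uniform polynomials of degree at most $d$. Mark $(u,x,y)$ if $\xi_x(y)+u\in\mathcal E$. Define $\mu_1$ in the same way with $x$ and $y$ exchanged. Given a pattern, let $\mathcal V$ be the space of frames that vanish on the unmarked cells, and let $\mathcal V'=\mathcal V\cap\ker\Pi$.

\begin{lemma}
\label{lem:patterns}
Under both $\mu_0$ and $\mu_1$, exactly $pQ$ cells are marked. The marks of any $\tau$ cells have the same joint law under $\mu_0$ and $\mu_1$. Under $\mu_c$,
\[
\E\dim\Psi_c(\mathcal V')\leq(\eta+o(1))Q,\qquad
\E\dim\Psi_{\overline c}(\mathcal V')\geq(p(1-p)-\eta-o(1))Q .
\]
\end{lemma}

\begin{IEEEproof}
Each pair $(x,y)$ is marked for exactly $r$ values of $u$, which gives the first claim. The dual distance of $\RM(d,k)$ is $2^{d+1}>\tau$. So the values $\xi_x(y)$ at any $\tau$ distinct pairs $(x,y)$ are independent and uniform, which gives the second claim.

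By symmetry, take $c=0$. Fix a row $x$. For $z\in\F_2^s$, the indicator $1_z$ of the level set $\{y:\xi_x(y)=z\}$ has degree at most $sd$. The spaces $1_z\cdot\RM(j,k)$ have disjoint supports and all lie in $\RM(j+sd,k)$. Hence
\[
\sum_z\dim\big(1_z\cdot\RM(j,k)\big)\leq q'+sd\,q/\sqrt k=q'+o(q).
\]
The term for $z$ is the rank of the columns of $G$ indexed by that level set. The marked part of row $x$ of $A_u$ is a union of level sets, and each level set is marked for exactly $r$ values of $u$. Summing ranks over $u$ and $x$,
\[
\dim\Psi_0(\mathcal V)\leq rq(q'+o(q))=(p(p-\eta)+o(1))Q .
\]
In each column of each $A_u$, the marks are i.i.d.\ Bernoulli$(p)$. By Lemma~\ref{lem:rm}, $\Psi_1(\mathcal V)$ has expected codimension $o(Q)$ in the range of $\Psi_1$. Therefore $\Pi(\mathcal V)$ has expected codimension $o(Q)$ in the range of $\Pi$. That is,
\[
\E\dim\Psi_1(\mathcal V)=(p-\eta+o(1))Q,\qquad\E\dim\Pi(\mathcal V)=((p-\eta)^2+o(1))Q .
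\]
Since $\Pi$ factors through $\Psi_a$, we have $\dim\Psi_a(\mathcal V')=\dim\Psi_a(\mathcal V)-\dim\Pi(\mathcal V)$ for $a=0,1$. Both bounds follow.
\end{IEEEproof}

\subsection{Protocol for achieving any rate below $\Rleak$}

\begin{protocol}
\label{prot}
The parameters are
\[
b=\tau^2,\quad L=\Big\lfloor\frac{(1-\eta)n}{bQ}\Big\rfloor,\quad w=\lfloor(\epsilon_2-2\eta)b\ell\rfloor,\quad n'=LQw,\quad m=\lfloor(p(1-p)-9\eta)n'\rfloor .
\]
All linear maps drawn below are uniform and independent.

\textbf{Alice} transmits $n$ independent uniform packets.

\textbf{Bob} draws $L$ independent patterns from $\mu_C$ and gives each of their cells $b$ slots. He picks an injection $\phi$ from slots to channel positions, uniformly among those that send the slots of marked cells to erased positions and all other slots to unerased positions. He sends $\phi$. If no such injection exists, he aborts.

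\textbf{Alice} draws, for each cell, a linear map $\F_2^{b\ell}\to\F_2^w$ and applies it to the packets of that cell. The $w$ output bits of the cells form $w$ frames for each pattern. Let $\boldsymbol\Psi_0,\boldsymbol\Psi_1,\boldsymbol\Pi$ be the values of $\Psi_0,\Psi_1,\Pi$ on all $Lw$ frames. She draws linear maps $\Delta_0,\Delta_1$ with $\lceil3\eta n'\rceil$ output bits, and $\Gamma_0,\Gamma_1$ with $m$ output bits. She sends all the maps, together with
\[
\boldsymbol\Pi,\qquad\Delta_c\boldsymbol\Psi_c,\qquad K_c\oplus\Gamma_c\boldsymbol\Psi_c\qquad(c=0,1).
\]

\textbf{Bob} solves for $\boldsymbol\Psi_C$ from the unmarked cells, $\boldsymbol\Pi$ and $\Delta_C\boldsymbol\Psi_C$, and decrypts $K_C$.
\end{protocol}

\begin{lemma}
\label{lem:ach}
In both settings of Theorem~\ref{thm:tight}, pattern-based protocols achieve rates arbitrarily close to $\Rleak$.
\end{lemma}

\begin{IEEEproof}
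We have $bQ=n^{o(1)}$, so $L=n^{1-o(1)}$. The rate of Protocol~\ref{prot} tends to $(1-\eta)(\epsilon_2-2\eta)(p(1-p)-9\eta)\ell$, which approaches $\Rleak$ as $\eta\to0$.

Call a quantity \emph{negligible} if it is $o(1/n)$. By Lemma~\ref{lem:cont}, it suffices to prove each independence in \eqref{eq:c2}--\eqref{eq:c4} up to negligible distance. Since $(1-\eta)p<\epsilon_1$ and $(1-\eta)(1-p)<1-\epsilon_1$, Bob aborts with negligible probability. We will use the fact that a uniform linear map $\F_2^a\to\F_2^{a'}$ fails to have full rank with probability at most $2^{-|a-a'|}$.

Let $\mathcal W$ be the direct sum of the spaces $\mathcal V'$ over all $Lw$ frames. Apply Lemma~\ref{lem:patterns} and Hoeffding's inequality to the $L$ patterns. Except with negligible probability,
\begin{equation}
\dim\boldsymbol\Psi_C(\mathcal W)\leq2\eta n',\qquad\dim\boldsymbol\Psi_{\overline C}(\mathcal W)\geq(p(1-p)-2\eta)n'.
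\label{eq:dims}
\end{equation}

\begin{enumerate}
\item \emph{Condition \eqref{eq:c1}.} The unmarked cells and $\boldsymbol\Pi$ determine $\boldsymbol\Psi_C$ up to an element of $\boldsymbol\Psi_C(\mathcal W)$. Given \eqref{eq:dims}, $\Delta_C$ is injective on this space except with probability $2^{-\eta n'}$.

\item \emph{Condition \eqref{eq:c2}.} Condition on $C,N,S,T$ and all the maps. This leaves $X,K_0,K_1$ independent and uniform. We have $P[T_i=1|S_i=1]\to\epsilon_2$ and $b\geq\log^2n$. So, except with negligible probability, Eve misses at least $(\epsilon_2-\eta)b$ packets of every marked cell, and the map of that cell is onto when restricted to these packets. The contents of the marked cells are then independent and uniform given $(Y,Z)$.

Given also $\boldsymbol\Pi$, $\Delta_0\boldsymbol\Psi_0$ and $\Delta_1\boldsymbol\Psi_1$, the frames are uniform on a coset of a subspace of $\mathcal W$ of codimension at most $6\eta n'+2$. By part 1, $\boldsymbol\Psi_C$ is now determined. By \eqref{eq:dims}, $\boldsymbol\Psi_{\overline C}$ is uniform on a coset of dimension at least $m+\eta n'-2$. Except with negligible probability, $\Gamma_{\overline C}$ maps this coset onto $\F_2^m$. Then $K_{\overline C}$ is independent of $(K_C,V,W)$. Probes add nothing here, because $V$ determines $S$.

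\item \emph{Condition \eqref{eq:c3}.} The number of marked slots is fixed, so whether Bob aborts depends only on $S$. Let $S'$ be the part of $S$ outside the range of $\phi$. Given $C$ and the patterns, a value of $(\phi,S')$ determines $S$. Its probability is the probability of that $S$ divided by the number of allowed injections. Both quantities depend only on the weight of $S$, which is $pLQb$ plus the weight of $S'$. Hence $(\phi,S')$ is independent of $C$ and the patterns.

With decaying dependence, $T$ can be generated as follows. Put each position in a set $A$ independently with probability $|\rho_n|$. On $A$, let $T_i=S_i$ if $\rho_n>0$, and $T_i=1-S_i$ if $\rho_n<0$. Off $A$, draw $T_i$ independently of $S$ with the appropriate bias. With $t$ probes, let $A$ be the probed set. In both settings, the view of Alice and Eve can be generated from $(\phi,S',A,S_A)$ and independent randomness.

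Given $(\phi,S',A)$, Lemma~\ref{lem:patterns} shows that $S_A$ is independent of $C$, unless $\phi$ sends more than $\tau$ slots of some pattern into $A$. With $t$ probes this is impossible for large $n$. With decaying dependence we have $bQ|\rho_n|\to0$, so for large $n$ its probability is at most $L(bQ|\rho_n|)^{\tau+1}\leq n8^{-\tau}\leq n^{-2}$.

\item \emph{Condition \eqref{eq:c4}.} Include any probes in $W$. The following statements hold up to negligible distance. By part 3, $(K_0,K_1,W)$ has the same law under $C=0$ and $C=1$. By part 2 with $C=0$, under this law $K_1$ is independent of $(K_0,W)$. By part 2 with $C=1$, $K_0$ is independent of $W$. So $(K_0,K_1,C)$ is independent of $W$.
\end{enumerate}
\end{IEEEproof}

\section{Proof of Converse}
\label{sec:conv}

Throughout this section we consider a sequence of protocols with $n\to\infty$, possibly along a subsequence, and $m/n\to R$. The parameter $\rho=\rho_n$ may vary but converges, and $\epsilon$ denotes the limit of $P[S_i=1|T_i=1]$. We do not use \eqref{eq:c4}, and in place of \eqref{eq:c2} we need only $I(K_{\overline C};V,W)=o(n)$.

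Call the sequence \emph{probe-secure} if there are sets $J\subseteq\{1,\ldots,n\}$ with
\[
|J|=n-o(n)\qquad\text{and}\qquad\sum_{i\in J}\delta_i=o(n),
\]
where $\delta_i$ is the distance between the laws of $(U,Z_J,S_i)$ given $C=0$ and given $C=1$. The converses follow from the next two lemmas.

\begin{lemma}
\label{lem:probe}
If \eqref{eq:c3} holds and $\sqrt n|\rho_n|\to\infty$, the sequence is probe-secure.
\end{lemma}

\begin{IEEEproof}
Let $g=\lceil\sqrt n/|\rho_n|\rceil$, so that $g=o(n)$ and $g\rho_n^2\to\infty$. Expand $I(C;T|U)\leq1$ by the chain rule, in a uniformly random order. One of the last $g$ terms has mean at most $1/g$. So there is a set $J$ with $|J|>n-g$ and
\[
\frac1{|J|}\sum_{i\in J}I(C;T_i|O_i)\leq\frac1g,\qquad\text{where }O_i=(U,T_{J\setminus\{i\}}).
\]
Eve is passive, so given $S_i$ the bit $T_i$ is independent of $(C,O_i)$. Therefore
\[
P[T_i=1|C,O_i]-P[T_i=1|O_i]=\rho_n\big(P[S_i=1|C,O_i]-P[S_i=1|O_i]\big).
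\]
By Pinsker's inequality, $P_{CO_iS_i}$ is within distance $\sqrt{I(C;T_i|O_i)}/|\rho_n|$ of $P_{CO_i}P_{S_i|O_i}$. The latter is within $\sqrt{I(C;U,W)}$ of $P_CP_{O_iS_i}$. Finally, $(U,Z_J,S_i)$ can be generated from $(O_i,S_i)$ without knowing $C$. Hence
\[
\frac1{|J|}\sum_{i\in J}\delta_i\leq\frac{2}{|\rho_n|\sqrt g}+2\sqrt{I(C;U,W)}\to0 .
\]
\end{IEEEproof}

\begin{lemma}
\label{lem:main}
Let the sequence be probe-secure and satisfy \eqref{eq:c1} and $I(K_{\overline C};V,W)=o(n)$. Then:
\begin{enumerate}
\item[(a)] $R\leq\epsilon_2[\ell\epsilon(1-\epsilon)+h(\epsilon)]$. For pattern-based protocols, the term $h(\epsilon)$ can be dropped.
\item[(b)] If $\epsilon>0$, then $R<\ell\epsilon_2\epsilon$.
\item[(c)] If $\epsilon<1$, then $R<\ell\epsilon_2(1-\epsilon)$.
\end{enumerate}
\end{lemma}

The idea is to fix the view of Alice and Eve and to sample two independent copies of Bob, one for each choice. Resampling a party's view is a familiar device in impossibility proofs. Here probe-security adds that the two copies have nearly the same erasure probability $\pi_i$ at position $i$. So the second copy holds packet $i$ while the first lacks it with probability about $\pi_i(1-\pi_i)$. These packets, together with the second copy's erasure pattern, must account for all of $K_1$. This gives (a). For short packets the erasure pattern itself could carry too much information, which is why (b) and (c) need separate arguments.

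\subsection{Two copies of Bob}

Let
\[
\Omega=(U,Z_J),\qquad\Lambda=(F,Z_J,X_{J^c}),\qquad\mathcal H=\{i\in J:T_i=1\}.
\]
Then $X$, $K_0$, $K_1$ and $\Lambda$ are functions of $\Omega$, while $\mathcal H$ and $X_{\mathcal H^c}$ are functions of $\Lambda$. Put $\bar Y_i=Y_i$ for $i\in\mathcal H$, and $\bar Y_i=X_i$ otherwise. Let $\pi_i=P[\bar Y_i=\perp|\Omega]$.

The probability of an execution is a product of a factor for Alice's actions, a factor for Bob's actions and the channel probabilities. Once $\Lambda=\lambda$ is fixed, the channel factors outside $\mathcal H$ depend only on Bob's view. So for suitable nonnegative functions $f_\lambda$ and $g_\lambda$,
\begin{equation}
P[\Omega=\omega,V=v|\Lambda=\lambda]=f_\lambda(\omega)\,g_\lambda(v)\prod_{i\in\mathcal H}\mathbf 1\big[y_i\in\{x_i,\perp\}\big].
\label{eq:rect}
\end{equation}

Now draw $\Omega$ from its true law. Given $\Omega$, draw $Y^{(0)}$ and $Y^{(1)}$ independently, where $Y^{(c)}$ has the law of $\bar Y$ given $\Omega$ and $C=c$. If that law is undefined, put $Y^{(c)}=X$. Let $S^{(c)}$ be the erasure pattern of $Y^{(c)}$, and let $\pi^{(c)}_i=P[S^{(c)}_i=1|\Omega]$. We write $H_\Lambda$ and $I_\Lambda$ for entropy and information conditioned additionally on $\Lambda$.

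\begin{lemma}
\label{lem:facts}
Under the assumptions of Lemma~\ref{lem:main}, for $c=0,1$,
\begin{gather}
\sum_i\E|\pi^{(c)}_i-\pi_i|=o(n),\qquad\sum_i\E\pi_i=n\epsilon_2\epsilon+o(n),\label{eq:marg}\\
H_\Lambda(K_c|Y^{(c)})=o(n),\qquad H_\Lambda(K_c|X)=o(n),\label{eq:dec}\\
H_\Lambda(K_{\overline c}|Y^{(c)})\geq nR-o(n),\label{eq:sec}\\
I_\Lambda(\Omega;Y^{(c)})\leq n\ell\epsilon_2(1-\epsilon)+o(n).\label{eq:sk}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:facts}.

\subsection{Proof of Lemma~\ref{lem:main}(a)}

By \eqref{eq:sec} and \eqref{eq:dec},
\begin{align*}
nR-o(n)&\leq I_\Lambda(K_1;Y^{(1)}|Y^{(0)})\\
&\leq I_\Lambda(K_1;S^{(1)}|Y^{(0)})+H_\Lambda(Y^{(1)}|Y^{(0)},S^{(1)}).
\end{align*}
Both copies are erased versions of the same $X$. So the last term is at most
\[
\ell\sum_iP[S^{(0)}_i=1,S^{(1)}_i=0]=\ell\sum_i\E\,\pi^{(0)}_i(1-\pi^{(1)}_i)=\ell\,\E\sum_{i\in\mathcal H}\pi_i(1-\pi_i)+o(n).
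\]
We have $\E|\mathcal H|=n\epsilon_2+o(n)$, and $\pi_i=0$ outside $\mathcal H$. By \eqref{eq:marg} and Jensen's inequality, the right side is at most $n\ell\epsilon_2\epsilon(1-\epsilon)+o(n)$. In the same way, the other term is at most $\sum_iH_\Lambda(S^{(1)}_i)\leq n\epsilon_2h(\epsilon)+o(n)$.

For a pattern-based protocol, $g_\lambda$ in \eqref{eq:rect} does not depend on the contents of the packets received in $\mathcal H$. The law of $S^{(1)}$ given $\Omega$ then depends only on $\Lambda$, so $I_\Lambda(K_1;S^{(1)}|Y^{(0)})=0$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:main}(b)}

Suppose that $R\geq\ell\epsilon_2\epsilon>0$. We first show that the packets a copy lacks look nearly uniform to it. We then deduce that resampling the packets the first copy lacks disturbs $K_1$ too little for $K_1$ to be secret.

Write $K=K_1$, $D^{(0)}=Y^{(0)}$ and $D^{(1)}=(Y^{(1)},K)$. By \eqref{eq:dec} and \eqref{eq:sec}, $H_\Lambda(X|Y^{(c)})\geq nR-o(n)$. Using $H_\Lambda(K|Y^{(1)})=o(n)$ and \eqref{eq:marg}, we get
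\begin{equation}
H_\Lambda(X|D^{(c)})\geq\ell\,\E\sum_iS^{(c)}_i-o(n),\qquad c=0,1.
\label{eq:full}
\end{equation}
Let $B$ be an independent random set containing each position independently with probability $\theta$, and put $O=(B,X_{B^c})$. All error terms below are uniform in $\theta\in(0,1]$. Define the polynomial
\[
\Phi(\theta)=\tfrac1nH_\Lambda(X|O,K)\in[0,\ell].
\]
We have $n\Phi(\theta)=H_\Lambda(X|K)-H_\Lambda(X_{B^c}|B,K)$. Differentiating in the inclusion probability of each position, as in the area theorem for erasure channels (see \cite{KKMPSU}), gives
\begin{equation}
n\theta\,\Phi'(\theta)=\theta\sum_iH_\Lambda(X_i|O,K,\,i\in B)=\sum_iH_\Lambda(X_i|O,K).
\label{eq:area}
\end{equation}

Let $u^{(c)}_i$ be the uniform law on packets if $Y^{(c)}_i=\perp$, and the point mass at $Y^{(c)}_i$ otherwise. Since $H_\Lambda(X_{B^c}|B,D^{(c)})\leq\ell\,\E\sum_{i\notin B}S^{(c)}_i$, inequality \eqref{eq:full} gives
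\[
\sum_iH_\Lambda(X_i|O,D^{(c)})\geq H_\Lambda(X|O,D^{(c)})\geq\ell\,\E\sum_{i\in B}S^{(c)}_i-o(n).
\]
This says that the expected sum, over $i\in B$, of the relative entropies of $P_{X_i|\Lambda,O,D^{(c)}}$ with respect to $u^{(c)}_i$ is $o(n)$. By Pinsker's inequality and Cauchy--Schwarz,
\begin{equation}
\E\sum_{i\in B}\big\|P_{X_i|\Lambda,O,D^{(c)}}-u^{(c)}_i\big\|_1=o(n).
\label{eq:unif}
\end{equation}

Using fresh randomness, draw $\tilde X$ from the law of $X$ given $(\Lambda,O,Y^{(0)})$, and draw $\hat X^{(c)}_i$ from $u^{(c)}_i$. For $i\notin B$ we have $\tilde X_i=X_i$. On the event $i\in B$, consider the joint law of $(\Lambda,O,K)$ with each of
\[
\tilde X_i,\qquad\hat X^{(0)}_i,\qquad\hat X^{(1)}_i,\qquad X_i .
\]
The distances between consecutive laws sum to $o(n)$ over $i$. For the first pair, this is \eqref{eq:unif} with $c=0$. For the second, the distance given $(\Omega,B)$ is at most $|\pi^{(0)}_i-\pi^{(1)}_i|$, and \eqref{eq:marg} applies. For the third, it is \eqref{eq:unif} with $c=1$, because $D^{(1)}$ contains $K$. So by subadditivity, Lemma~\ref{lem:cont} and \eqref{eq:area},
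\begin{equation}
H_\Lambda(\tilde X|O,K)\leq n\theta\,\Phi'(\theta)+o(n).
\label{eq:resample}
\end{equation}
Now
\begin{align*}
H_\Lambda(K|O,Y^{(0)})&\stackrel{\text{(i)}}\leq H_\Lambda(K|O,\tilde X)\\
&\stackrel{\text{(ii)}}=H_\Lambda(K|O,X)+H_\Lambda(\tilde X|O,K)-H_\Lambda(X|O,K)\\
&\stackrel{\text{(iii)}}\leq n\big(\theta\Phi'(\theta)-\Phi(\theta)\big)+o(n),
\end{align*}
where (i) is data processing, (ii) uses $H_\Lambda(\tilde X|O)=H_\Lambda(X|O)$, and (iii) uses \eqref{eq:dec} and \eqref{eq:resample}. On the other hand, by \eqref{eq:sec} and \eqref{eq:marg},
\[
H_\Lambda(K|O,Y^{(0)})\geq nR-(1-\theta)n\ell\epsilon_2\epsilon-o(n)\geq\theta nR-o(n).
\]
Thus $\theta\Phi'(\theta)-\Phi(\theta)\geq\theta R-o(1)$. Divide by $\theta^2$ and integrate over $[\theta_0,1]$, for a fixed $\theta_0>0$:
\[
\ell\geq\Phi(1)-\Phi(\theta_0)/\theta_0\geq R\ln(1/\theta_0)-o(1).
\]
This is false for $\theta_0<e^{-\ell/R}$ and large $n$.\hfill$\blacksquare$

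\subsection{Proof of Lemma~\ref{lem:main}(c)}

Suppose that $R\geq\ell\epsilon_2(1-\epsilon)>0$. By \eqref{eq:dec} and \eqref{eq:sec}, $I_\Lambda(K_c;Y^{(c)})\geq nR-o(n)$. So by \eqref{eq:sk}, each copy knows almost nothing about $\Omega$ beyond its own string:
\begin{equation}
I_\Lambda(\Omega;Y^{(c)}|K_c)=o(n),\qquad c=0,1.
\label{eq:nothing}
\end{equation}
We transfer both statements to a single sequence $\tilde Y$. Given $\Omega$, form $\tilde Y$ from $X$ by erasing each position $i$ independently with probability $\pi_i$, using fresh randomness. Let $\nu_i$ be the law of $\tilde Y_i$ given $\Omega$, viewed as a vector.

Fix $c$. Put $O_i=(\Lambda,K_c,\tilde Y_1,\ldots,\tilde Y_{i-1})$ and $\bar\nu_i=\E[\nu_i|O_i]$. By the chain rule, data processing and \eqref{eq:nothing},
\[
\sum_iI(\tilde Y_i;Y^{(c)}_i|O_i)\leq I_\Lambda(\tilde Y;Y^{(c)}|K_c)=o(n).
\]
Given $(\Omega,O_i)$, the variables $\tilde Y_i$ and $Y^{(c)}_i$ are independent. By \eqref{eq:marg} both have law $\nu_i$, up to errors whose expected sum is $o(n)$. Up to these errors, they are equal with probability $\E\|\nu_i\|_2^2$. If they were independent given $O_i$ alone, this probability would be $\E\|\bar\nu_i\|_2^2$. Pinsker's inequality therefore gives
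\[
\sum_i\E\|\nu_i-\bar\nu_i\|_2^2=\sum_i\big(\E\|\nu_i\|_2^2-\E\|\bar\nu_i\|_2^2\big)=o(n).
\]
Entropy is uniformly continuous on a fixed alphabet, so
\[
I_\Lambda(\Omega;\tilde Y|K_c)=\sum_i\E\big[H(\bar\nu_i)-H(\nu_i)\big]=o(n),\qquad c=0,1.
\]
Also $I_\Lambda(K_0;K_1)\leq I_\Lambda(Y^{(0)};K_1)+o(n)=o(n)$, by \eqref{eq:dec} and \eqref{eq:sec}. Hence
\begin{equation}
I_\Lambda(\Omega;\tilde Y)\leq I_\Lambda(K_0;K_1)+I_\Lambda(K_0;\tilde Y|K_1)+I_\Lambda(\Omega;\tilde Y|K_0)=o(n).
\label{eq:small}
\end{equation}

Return to the true execution, and generate $\tilde Y$ from $\Omega$ in the same way. Equation \eqref{eq:small} still holds, since the law of $(\Omega,\tilde Y)$ is unchanged. Given $\Omega$, the variable $\bar Y_i$ has law $\nu_i$ and is independent of $\tilde Y$. So
\begin{equation}
\sum_iI_\Lambda(X_i;\bar Y_i|\tilde Y)\leq\sum_i\big[H_\Lambda(\bar Y_i|\tilde Y_1,\ldots,\tilde Y_{i-1})-H(\bar Y_i|\Omega)\big]=I_\Lambda(\Omega;\tilde Y)=o(n).
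\label{eq:letters}
\end{equation}

Let $\alpha$ be a random packet and let $\beta\in\{\alpha,\perp\}$. If they are independent, one of them is constant: either $\beta=\perp$ always, or some event $\beta=a\neq\perp$ has positive probability and forces $\alpha=a$. By compactness, for every $\zeta>0$ there is a constant $c_\zeta$ such that all pairs with $\beta\in\{\alpha,\perp\}$ satisfy
\[
\min\{H(\alpha),H(\beta)\}\leq\zeta+c_\zeta I(\alpha;\beta).
\]
For each value of $(\Lambda,\tilde Y)$, let $\Xi_i$ be whichever of $X_i$ and $\bar Y_i$ has the smaller entropy given that value. Then \eqref{eq:letters} gives $H_\Lambda(\Xi|\tilde Y)=o(n)$.

Conditioning on $\tilde Y$ changes only the factor $f_\lambda$ in \eqref{eq:rect}. Conditioning further on $\Xi$ fixes one argument of every indicator in the product. So $\Omega$ and $V$ are independent given $(\Lambda,\tilde Y,\Xi)$, and
\[
I_\Lambda(\Omega;V)\leq I_\Lambda(\tilde Y;V)+H_\Lambda(\Xi|\tilde Y)\leq I_\Lambda(\tilde Y;\Omega)+o(n)=o(n).
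\]
But $\Lambda$ is a function of $(W,X_{J^c})$, so secrecy gives $H_\Lambda(K_c|C=\overline c)\geq nR-o(n)$. The laws of $\Omega$ given $C=0$ and $C=1$ are at vanishing distance, so also $H_\Lambda(K_c|C=c)\geq nR-o(n)$. By Fano's inequality, $I_\Lambda(\Omega;V)\geq I_\Lambda(K_C;V|C)\geq nR-o(n)$. This is a contradiction.\hfill$\blacksquare$

\subsection{Proofs of the theorems}

We use the following diagonal argument. Suppose that rates $R_j\to R$ are achievable, possibly on different channels. For each $j$, choose a protocol of length $n_j$, as large as we wish, whose rate is within $1/j$ of $R_j$ and whose error terms are at most $1/j$. These protocols form a single sequence of rate $R$. In particular, the capacity itself is the rate of such a sequence.

\emph{Theorem~\ref{thm:upper}.} For fixed $\rho\neq0$, apply Lemmas~\ref{lem:probe} and~\ref{lem:main} to a sequence of rate $C_{2P}(\rho)$.

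\emph{Theorem~\ref{thm:disc}.} Let $\rho_j\to0$ be nonzero, with $C_{2P}(\rho_j)$ tending to the upper limit $R$. In the diagonal argument, take $n_j\geq j/\rho_j^2$. Lemma~\ref{lem:probe} applies, and $\epsilon=\epsilon_1$. Parts (b) and (c) of Lemma~\ref{lem:main} give $R<\Rind=C_{2P}(0)$.

\emph{Theorem~\ref{thm:tight}.} The lower bound is Lemma~\ref{lem:ach}. With $t$ probes, \eqref{eq:c3} and Pinsker's inequality give probe-security with $J=\{1,\ldots,n\}$. With decaying dependence, Lemma~\ref{lem:probe} gives it. In both settings $\epsilon=\epsilon_1$, and Lemma~\ref{lem:main} gives all the upper bounds.

\emph{Corollary~\ref{cor:comb}.} Take $\epsilon_1=1/2$, $\epsilon_2=1$ and $n=2L+\lceil L^{2/3}\rceil$. Alice sends uniform packets, and Bob draws $c_1,\ldots,c_L$. He announces a uniform injection $\phi$ that sends each slot $(j,c_j)$ to an unerased position and each slot $(j,\overline{c_j})$ to an erased one. Such an injection exists with probability tending to one. It gives the parties $L$ random OTs, on which they run the given protocol.

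As in part 3 of the proof of Lemma~\ref{lem:ach}, $\phi$ and the erasures outside its range are independent of these OTs. Given $\phi$, the bit $S_i$ reveals at most one $c_j$. So the resulting sequence is probe-secure with $J=\{1,\ldots,n\}$. Pass to a subsequence on which $m/L$ converges, shortening the strings if it is unbounded. By Lemma~\ref{lem:main}, the limit is at most $\ell/2+2$ and strictly less than $\ell$. By the diagonal argument, the supremum of all such limits is also strictly less than $\ell$.\hfill$\blacksquare$

\appendices

\section{Proof of Lemma~\ref{lem:facts}}
\label{app:facts}

For $i\notin J$ we have $\pi_i=\pi^{(c)}_i=0$. For $i\in J$, the law of $(\Omega,S_i)$ given $C=c$ is within distance $\delta_i/2$ of its unconditional law. So both
\[
\sum_\omega\big|P(\omega|c)\pi^{(c)}_i(\omega)-P(\omega)\pi_i(\omega)\big|\qquad\text{and}\qquad\sum_\omega\big|P(\omega|c)-P(\omega)\big|
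\]
are at most $\delta_i$. Hence $\E|\pi^{(c)}_i-\pi_i|\leq2\delta_i$. Also $\E\pi_i=P[S_i=T_i=1]$. This proves \eqref{eq:marg}.

Since $\min_i\delta_i\to0$, the law of $(\Omega,Y^{(c)})$ is at vanishing distance from the true law of $(\Omega,\bar Y)$ given $C=c$. The strings $K_0,K_1,\bar Y$ have $O(n)$ bits. So by Lemma~\ref{lem:cont}, it suffices to prove \eqref{eq:dec}--\eqref{eq:sk} for $\bar Y$ in the true execution. We condition on $C=c$ for the rest of the proof.

By \eqref{eq:rect}, $\Omega$ and $V$ are independent given $(\Lambda,\bar Y)$, and also given $(\Lambda,X)$. So both $H_\Lambda(K_c|\bar Y)$ and $H_\Lambda(K_c|X)$ are at most $H(K_c|V)$, which is $o(n)$ by Fano's inequality. This proves \eqref{eq:dec}.

The pair $(\Lambda,\bar Y)$ is a function of $(V,W,X_{J^c})$. So $H_\Lambda(K_{\overline c}|\bar Y)\geq H(K_{\overline c}|V,W)-\ell|J^c|=m-o(n)$, which is \eqref{eq:sec}.

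For \eqref{eq:sk} we use the secret key converse of \cite{AC93}. Follow the quantity $I(U;V|F,Z_J)$ through the protocol, using the current views. It starts at zero. A public message is a function of one party's view, so it cannot increase the quantity. A channel use $i\in J$ increases it by at most $I(X_i;Y_i|Z_i)\leq\ell P[S_i=0,T_i=1]$, and a use $i\notin J$ by at most $\ell$. Conditioning at the end on $X_{J^c}$, a function of $U$, cannot increase it. Hence
\[
I_\Lambda(\Omega;\bar Y)\leq I_\Lambda(U;V)\leq n\ell\epsilon_2(1-\epsilon)+o(n).
\]
\hfill$\blacksquare$

\section{Two useful Lemmas}
\label{app:known}

The code $\RM(j,k)$ consists of the evaluations on $\F_2^k$ of the binary polynomials of degree at most $j$. For $j<k$ its dual distance is $2^{j+1}$ \cite{MS}. Raising $j$ by one increases its dimension by $\binom k{j+1}\leq2^k/\sqrt k$. The next lemma restates the theorem that these codes achieve capacity on the erasure channel under block decoding.

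\begin{lemma}[\cite{KKMPSU}]
\label{lem:rm}
For every $p'\in(0,1)$ there are orders $j=j_k$ such that, as $k\to\infty$, the rate of $\RM(j,k)$ tends to $p'$ and the following holds for every fixed $p>p'$. If each column of a generator matrix is kept independently with probability $p$, the resulting matrix has full row rank with probability tending to one.
\end{lemma}

\begin{lemma}[\cite{AS}]
\label{lem:cont}
Let two laws of a discrete pair $(\alpha,\beta)$ be within distance $\delta\leq1/2$, and let $\alpha$ take at most $a$ values. Then the two values of $H(\alpha|\beta)$ differ by at most $\delta\log a+h(\delta)$.
\end{lemma}

\end{document}
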